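\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lk}{\ell_{\mathcal K}^{i}}
\newcommand{\lu}{\ell_{u\mathcal K}^{i}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{\Large A SHORT PROOF OF A CORRECTED STABILITY CRITERION FOR SLIDING MODES
OF MARKOVIAN JUMP SYSTEMS WITH MODE-DEPENDENT DELAYS AND PARTLY UNKNOWN
TRANSITION RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines the main theorem of Zohrabi, Zakeri, Abolmasoumi and Momeni
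(arXiv:1710.00861), which asserts that certain linear matrix inequalities (LMIs)
make the sliding mode dynamics of a delayed Markovian jump system stochastically
stable. The theorem is false as stated, so it cannot be proved at full strength.
A corrected theorem is given a short proof. It keeps the two principal LMIs and
changes the conditions that couple the modes: each jump must either have a rate
bound that satisfies a small LMI, or increase none of the weights placed on the
past state. The original statement is recovered unchanged when all off-diagonal
rates are known. It is also recovered when all rates are unknown, provided that
the modes share one delay and one LMI is imposed on a larger index set. An
explicit two-mode example satisfies every original hypothesis and is unstable.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Markovian jump system moves among finitely many differential equations under
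the control of a Markov chain. Its stability depends on the transition rates,
some of which may be unavailable. Zhang and Boukas~\cite{ZB} gave stability tests
that use only the known rates, and the free-connection weighting matrices
of~\cite{ZHWZ} relax those tests.

A delay that depends on the mode adds a difficulty, because a jump may lengthen
the stretch of the past that a Lyapunov--Krasovskii functional has to weigh.
Such delays are treated in~\cite{XCL,GFLD} for known rates and in~\cite{ZZ} for
partly known rates. For randomly switched constant delays, second moment
stability is characterized in~\cite{SBO}.

In sliding mode control these questions are asked of the motion on the sliding
surface; see~\cite{SXLR} for jump systems without delay and~\cite{LZOW} for a
design with delay. The work closest to the present one is that of Zohrabi,
Zakeri, Abolmasoumi and Momeni~\cite{source}. Their Theorem~1 asserts that
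thirteen families of LMIs give a stochastically stable sliding motion, for
mode-dependent delays and any pattern of unknown rates. Their argument uses a
functional with nine terms, five of them double integrals, followed by two
bounding lemmas, congruence transformations and repeated Schur complements.

That theorem is false in its stated generality. We give a counterexample, and we
prove a corrected theorem in which each jump either has a rate bound satisfying a
small LMI or increases none of the weights on the past state. The corrected
theorem contains the original one when all off-diagonal rates are known. We know
of no earlier counterexample, correction or alternative proof. The reachability
results of~\cite{source}, its Theorems~2 and~3, are not considered here.

The proof evaluates each of the two principal LMIs at one vector, built from the
mean velocities of the state over the delay intervals. The slack matrices then
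cancel identically, and an integration in time finishes the argument. The
functional has no double integrals, and the LMIs are never transformed.

The ingredients have precedents. The functional is the part $V_1+V_2$ of the one
in~\cite{source}, and the matrices $V_i$ are used as in~\cite{ZHWZ,source}.
Discarding the diagonal rate is the usual way to handle a mode-dependent delay;
compare~\cite{XCL,GFLD}. The link between slack matrices and Jensen's inequality
is explained in~\cite{Briat}, and interpolation between the extreme delays is
used in~\cite{PK}. Integrating in time instead of adding double integrals is the
viewpoint of input--output analysis~\cite{KR}. The example uses the standard
mode-wise moments~\cite{CFT}, and is in the spirit of the delay-free examples of
destabilization by random switching in~\cite{BLMZ,LMR}.

Section~\ref{sec:problem} describes the system and recalls two elementary
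lemmas. Section~\ref{sec:main} proves the corrected theorem.
Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conc}
concludes.

\section{Problem statement and preliminaries}\label{sec:problem}

Let $r_t$ be a continuous-time Markov chain on $\ell=\{1,\dots,N\}$ with
generator $\Lambda=(\lambda_{ij})$, so that $\lambda_{ij}\ge0$ for $j\ne i$ and
$\sum_j\lambda_{ij}=0$. Let $\lk$ be the set of $j$ for which $\lambda_{ij}$ is
known, and let $\lu=\ell\setminus\lk$. As in~\cite{source}, either set may be
empty. While $r_t=i$, the plant is
\begin{equation}\label{plant}
\dot x(t)=A_ix(t)+A_{di}x(t-\tau_i(t))+B_i[u(t)+F_iw(t)],
\end{equation}
where $B_i$ has full column rank. The delays are deterministic and locally
absolutely continuous, and
\[
0\le h_1\le\tau_i(t)\le h_2,\qquad \dot\tau_i(t)\le\mu_i .
\]
We put $h_{21}=h_2-h_1$. We write $|y|$ for the Euclidean norm, and
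$|y|_U^2=y^TUy$ for any symmetric matrix $U$, definite or not.

\begin{definition}
A delayed jump system with state $z$ is \emph{stochastically stable} if
$\E\int_0^\infty|z(t)|^2dt<\infty$ for every initial mode and every continuous
initial function $\varphi$ on $[-h_2,0]$.
\end{definition}

The following two lemmas are standard.

\begin{lemma}[Dynkin's formula]\label{lem:dynkin}
Let $v_1,\dots,v_N$ be locally absolutely continuous processes adapted to the
chain. Suppose that, for each $T$, the quantities
$|v_j(0)|+\int_0^T|\dot v_j|\,dt$ are bounded by a deterministic constant. Then,
for $0\le t_0\le T$,
\[
\E\,v_{r_T}(T)-\E\,v_{r_{t_0}}(t_0)
=\E\int_{t_0}^T\Big(\dot v_{r_t}(t)+\sum_j\lambda_{r_tj}v_j(t)\Big)dt .
\]
\end{lemma}
\begin{proof}
The process $\one_{\{r_t=j\}}-\int_0^t\lambda_{r_sj}\,ds$ is a martingale of
integrable variation on $[0,T]$. The integral of the bounded, continuous, adapted
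process $v_j$ against it therefore has mean zero. Apply the product rule to
$\one_{\{r_t=j\}}v_j(t)$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:squares}
Let $U>0$ and $P=P^T$, and let $\bar f$ be the mean of a square-integrable
function $f$ over an interval $\mathcal I$ of length $d$. Then
\[
2P-PUP\le U^{-1},\qquad d\,|\bar f|_U^2\le\int_{\mathcal I}|f(s)|_U^2\,ds .
\]
\end{lemma}
\begin{proof}
Expand $(P-U^{-1})U(P-U^{-1})\ge0$ and $\int_{\mathcal I}|f-\bar f|_U^2\,ds\ge0$.
\end{proof}

\section{Main results}\label{sec:main}

We first recall the setting of~\cite{source}. Choose an orthogonal $T_i$ such
that $T_iB_i=\col(0,B_{2i})$ with $B_{2i}$ invertible. Let
$[\bar A_{11i}\ \ \bar A_{12i}]$ and $[\bar A_{d11i}\ \ \bar A_{d12i}]$ be the
first block rows of $T_iA_iT_i^{-1}$ and $T_iA_{di}T_i^{-1}$. In the coordinates
$\col(z_1,z_2)=T_ix$, the sliding surface is $z_2=-C_iz_1$. With $z$ written for
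$z_1$, the sliding mode dynamics of~\cite[(15)]{source} are
\begin{equation}\label{sl}
\dot z(t)=\tilde A_iz(t)+\tilde A_{di}z(t-\tau_i(t))\qquad\text{while }r_t=i,
\end{equation}
where $\tilde A_i=\bar A_{11i}-\bar A_{12i}C_i$ and
$\tilde A_{di}=\bar A_{d11i}-\bar A_{d12i}C_i$. Solutions of~\eqref{sl} are
continuous. By Gronwall's inequality, on each interval $[0,T]$ both $|z|$ and
$|\dot z|$ are at most a deterministic constant times $\|\varphi\|_\infty$.

The decision variables, with $i\in\ell$ and $k=1,2,3$, are
\[
X_i,\hat Q_k,\hat R_1,\hat R_2>0,\qquad \hat Q_{ki}\ge0,\qquad
V_i=V_i^T,\qquad \hat W_{ki}=\hat W_{ki}^T,\qquad
Y_i,\hat M_i,\hat N_i,\hat S_i .
\]
They determine $C_i=Y_iX_i^{-1}$, so that $\tilde A_iX_i$ and
$\tilde A_{di}X_i$ are linear in $(X_i,Y_i)$. Put
\begin{gather*}
G_i=\one_{\{i\in\lk\}}\lambda_{ii}X_i-\sum_{j\in\lk}\lambda_{ij}V_i,\qquad
\hat A_i=[\,\tilde A_iX_i\quad \tilde A_{di}X_i\quad 0\quad 0\,],\\
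\hat\theta_i=\begin{bmatrix}
\tilde A_iX_i+X_i\tilde A_i^T+\hat Q_{1i}+\hat Q_{3i}+G_i&\tilde A_{di}X_i&0&0\\
\ast&-(1-\mu_i)\hat Q_{2i}&0&0\\
0&0&\hat Q_{2i}-\hat Q_{1i}&0\\
0&0&0&-\hat Q_{3i}
\end{bmatrix},\\
\hat\phi_i=[\,\hat M_i\quad -\hat M_i+\hat N_i-\hat S_i\quad \hat S_i\quad -\hat N_i\,],\\
\Gamma_i=\col(I,0,0,0)\,\big[\,h_1X_i\quad h_{21}X_i\quad h_2X_i\quad
(\sqrt{\lambda_{ij}}X_i)_j\,\big],\\
\Xi_i=\diag\big(h_1\hat Q_1,\ h_{21}\hat Q_2,\ h_2\hat Q_3,\ (X_j)_j\big),
\end{gather*}
where $j$ runs over $\lk\setminus\{i\}$ in $\Gamma_i$ and $\Xi_i$, and $\ast$
denotes a block fixed by symmetry. Define
\[
\Delta_i(h,L,Z)=\begin{bmatrix}
\hat\theta_i+\hat\phi_i+\hat\phi_i^T&h_2\hat A_i^T&h_{21}\hat A_i^T&h\hat M_i&h_{21}L&\Gamma_i\\
\ast&-h_2\hat R_1&0&0&0&0\\
\ast&0&-h_{21}\hat R_2&0&0&0\\
\ast&0&0&h(\hat R_1-2X_i)&0&0\\
\ast&0&0&0&h_{21}Z&0\\
\ast&0&0&0&0&-\Xi_i
\end{bmatrix}.
\]
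The LMIs (16)--(28) of~\cite{source} are the following, for all $i$ and $k$:
\begin{gather}
\Delta_i(h_1,\hat N_i,\hat R_1+\hat R_2-4X_i)<0,\qquad
\Delta_i(h_2,\hat S_i,\hat R_2-2X_i)<0,\tag{L1}\label{L1}\\
\begin{bmatrix}-V_i&X_i\\X_i&-X_j\end{bmatrix}\le0
\qquad\text{for }j\in\lu\setminus\{i\},\tag{L2}\label{L2}\\
V_i\le X_i\qquad\text{if }i\in\lu,\tag{L3}\label{L3}\\
\begin{bmatrix}\lambda_{ij}\hat Q_{kj}-2X_j+\alpha\hat Q_k&\lambda_{ij}X_j\\
\lambda_{ij}X_j&\lambda_{ij}\hat W_{ki}\end{bmatrix}<0
\qquad\text{for }j\in\lk\setminus\{i\},\tag{L4}\label{L4}\\
\hat Q_{kj}-2X_j+\hat W_{ki}\le0
\qquad\text{for }j\in\lu\setminus\{i\},\tag{L5}\label{L5}\\
\hat Q_{ki}-2X_i+\hat W_{ki}\ge0.\tag{L6}\label{L6}
\end{gather}
Here $\alpha$ is the number of known off-diagonal rates; it will not matter
whether they are counted in row $i$ or in all of $\Lambda$. The strictness
of~\eqref{L1} forces $0<h_1<h_2$.

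Theorem~1 of~\cite{source} claims that \eqref{L1}--\eqref{L6}, with
$\hat Q_{ki}>0$, make \eqref{sl} stochastically stable. There, \eqref{L2} is
printed only for rows whose diagonal entry is known, although the argument needs
it in every row. We impose it in every row. This changes nothing when all
off-diagonal rates are known, and it makes the counterexample of
Section~\ref{sec:example} stronger.

The corrected theorem keeps \eqref{L1}--\eqref{L3} and replaces
\eqref{L4}--\eqref{L6}. Write
\[
P_i=X_i^{-1},\qquad Q_{ki}=P_i\hat Q_{ki}P_i,\qquad Q_k=\hat Q_k^{-1},\qquad
R_1=\hat R_1^{-1},\qquad R_2=\hat R_2^{-1}.
\]

\begin{theorem}\label{thm:main}
Suppose that \eqref{L1}--\eqref{L3} hold. Suppose also that for each $i$ there
are a set $\cB_i\subseteq\ell\setminus\{i\}$ and a number
$\alpha_i\ge\#\cB_i$ with the following properties.
\begin{itemize}
\item[\textup{(A)}] For each $j\in\cB_i$ there is a bound
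$\bar\lambda_{ij}\ge\lambda_{ij}$ such that
$\bar\lambda_{ij}\hat Q_{kj}-2X_j+\alpha_i\hat Q_k\le0$ for $k=1,2,3$.
\item[\textup{(B)}] For every other $j\ne i$, we have $Q_{kj}\le Q_{ki}$ for
$k=1,2,3$, and either $\tau_j(t)\le\tau_i(t)$ for all $t$ or $Q_{2j}=0$.
\end{itemize}
Then \eqref{sl}, with $C_i=Y_iX_i^{-1}$, is stochastically stable, and
$\E\int_0^\infty|z|^2dt$ is at most a constant times $\|\varphi\|_\infty^2$.
\end{theorem}

\begin{proof}
For $0\le s\le h_2$, define the positive semidefinite weights
\begin{gather*}
\cQ_j(t,s)=\one_{\{s<h_1\}}Q_{1j}+\one_{\{h_1\le s<\tau_j(t)\}}Q_{2j}+Q_{3j},\\
\cQ(s)=\one_{\{s<h_1\}}Q_1+\one_{\{s\ge h_1\}}Q_2+Q_3,\qquad
\cR(s)=R_1+\one_{\{s\ge h_1\}}R_2,
\end{gather*}
and the nonnegative processes
\[
v_j(t)=|z(t)|^2_{P_j}+\int_0^{h_2}|z(t-s)|^2_{\cQ_j(t,s)}\,ds,\qquad
g_s(t)=|z(t)|^2_{\cQ(s)}+|\dot z(t)|^2_{\cR(s)} .
\]
In Steps 1 and 2 we fix a path and a time $t\ge h_2$ outside a null set. We
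write $i=r_t$, $\tau=\tau_i(t)$ and $z=z(t)$.

\smallskip\noindent\emph{Step 1: the jumps.}
Evaluating \eqref{L2} at the vectors $\col(P_iy,P_jy)$ gives
$P_j\le P_iV_iP_i$, and \eqref{L3} gives $P_iV_iP_i\le P_i$. Hence
$\lambda_{ij}(P_j-P_iV_iP_i)\le0$ for every $j\in\lu$. As the rows of $\Lambda$
sum to zero,
\[
\sum_j\lambda_{ij}P_j\le\Pi_i:=\sum_{j\in\lk}\lambda_{ij}(P_j-P_iV_iP_i).
\]
For $j\in\cB_i$, condition (A) and Lemma~\ref{lem:squares} give
$\lambda_{ij}Q_{kj}\le2P_j-\alpha_iP_j\hat Q_kP_j\le Q_k/\alpha_i$, so
$\lambda_{ij}\cQ_j\le\cQ/\alpha_i$. For the other $j\ne i$, condition (B) gives
$\cQ_j\le\cQ_i$. Thus
$\sum_j\lambda_{ij}\cQ_j=\sum_{j\ne i}\lambda_{ij}(\cQ_j-\cQ_i)\le\cQ$, and
\begin{equation}\label{jump}
\sum_j\lambda_{ij}v_j(t)\le|z|^2_{\Pi_i}+\int_0^{h_2}|z(t-s)|^2_{\cQ(s)}\,ds .
\end{equation}

\smallskip\noindent\emph{Step 2: the motion between jumps.}
Let $a$, $b$, $c$ be the means of $s\mapsto\dot z(t-s)$ over $[0,\tau]$,
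$[\tau,h_2]$, $[h_1,\tau]$, respectively; over an interval of length zero, take
the mean to be $0$. Put
\begin{align*}
\xi&=\col\big(P_iz,\ P_iz(t-\tau),\ P_iz(t-h_1),\ P_iz(t-h_2)\big),\\
\eta(y)&=\col\big(\xi,\ R_1\dot z,\ R_2\dot z,\ -P_ia,\ -P_iy,\
\Xi_i^{-1}\Gamma_i^T\xi\big).
\end{align*}
Then $\hat A_i\xi=\dot z$, and
\begin{equation}\label{slack}
\hat\phi_i\xi=\tau\hat M_iP_ia+(h_2-\tau)\hat N_iP_ib+(\tau-h_1)\hat S_iP_ic .
\end{equation}
Multiplying out gives
\begin{equation}\label{expand}
|\eta(y)|^2_{\Delta_i(h,L,Z)}
=\Phi+2\xi^T\big(\hat\phi_i\xi-h\hat M_iP_ia-h_{21}LP_iy\big)
+h|P_ia|^2_{\hat R_1-2X_i}+h_{21}|P_iy|^2_Z,
\end{equation}
where
$\Phi=|\xi|^2_{\hat\theta_i}+|\dot z|^2_{h_2R_1+h_{21}R_2}
+|\Gamma_i^T\xi|^2_{\Xi_i^{-1}}$.

Evaluate the first matrix in \eqref{L1} at $\eta(b)$ and the second at
$\eta(c)$. Both vectors begin with $P_iz$, so both values are at most
$-\epsilon|z|^2$, for some $\epsilon>0$ that depends only on the matrices.
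Average the two values with weights $(h_2-\tau)/h_{21}$ and $(\tau-h_1)/h_{21}$.
The average of $h$ is $\tau$, so the bracket in \eqref{expand} averages to zero
by~\eqref{slack}. The two parts of Lemma~\ref{lem:squares} now give, in turn,
\begin{equation}\label{upper}
\Phi+\epsilon|z|^2
\le\tau|a|^2_{R_1}+(h_2-\tau)|b|^2_{R_1+R_2}+(\tau-h_1)|c|^2_{R_2}
\le\int_0^{h_2}|\dot z(t-s)|^2_{\cR(s)}\,ds .
\end{equation}
On the other hand, writing out $\Phi$ gives
\begin{align*}
\Phi={}&2z^TP_i\dot z+|z|^2_{Q_{1i}+Q_{3i}}-(1-\mu_i)|z(t-\tau)|^2_{Q_{2i}}
+|z(t-h_1)|^2_{Q_{2i}-Q_{1i}}-|z(t-h_2)|^2_{Q_{3i}}\\
&+|z|^2_{\Pi_i}+|z|^2_{h_1Q_1+h_{21}Q_2+h_2Q_3}+|\dot z|^2_{h_2R_1+h_{21}R_2}.
\end{align*}
The first line is $\dot v_i(t)$ with $\dot\tau_i$ replaced by its upper bound
$\mu_i$. Therefore
\begin{equation}\label{lower}
\Phi\ge\dot v_i(t)+|z|^2_{\Pi_i}+\int_0^{h_2}g_s(t)\,ds .
\end{equation}

\smallskip\noindent\emph{Step 3: integration.}
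Together, \eqref{jump}, \eqref{upper} and \eqref{lower} give
\[
\dot v_{r_t}(t)+\sum_j\lambda_{r_tj}v_j(t)+\epsilon|z(t)|^2
\le\int_0^{h_2}\big[g_s(t-s)-g_s(t)\big]\,ds .
\]
Since $g_s\ge0$, we have
$\int_{h_2}^T[g_s(t-s)-g_s(t)]\,dt\le\int_0^{h_2}g_s(t)\,dt$ for $T\ge h_2$.
The Gronwall bound allows us to apply Lemma~\ref{lem:dynkin}. As
$v_{r_T}(T)\ge0$, it yields
\[
\epsilon\,\E\int_{h_2}^T|z(t)|^2dt
\le\E\,v_{r_{h_2}}(h_2)+\E\int_0^{h_2}\!\!\int_0^{h_2}g_s(t)\,dt\,ds .
\]
The right side does not depend on $T$. By the Gronwall bound, both it and
$\int_0^{h_2}|z|^2dt$ are at most a constant times $\|\varphi\|_\infty^2$. Let
$T\to\infty$.
\end{proof}

\begin{corollary}\label{cor}
The LMIs \eqref{L1}--\eqref{L6} imply that \eqref{sl} is stochastically stable
in each of the following cases:
\begin{itemize}
\item[\textup{(i)}] all off-diagonal rates are known;
\item[\textup{(ii)}] all rates are unknown and $\tau_1=\dots=\tau_N$;
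\item[\textup{(iii)}] the conditions in \textup{(B)} hold for every unknown rate
$\lambda_{ij}$ with $j\ne i$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $\cB_i=\lk\setminus\{i\}$, $\alpha_i=\alpha$ and
$\bar\lambda_{ij}=\lambda_{ij}$. The upper left block of \eqref{L4} gives (A).
This proves (iii), of which (i) is a special case. In case (ii), \eqref{L2} and
\eqref{L3} give $P_j\le P_i$ for all $i,j$, so the $X_i$ coincide. Then
\eqref{L5} and \eqref{L6} give $Q_{kj}\le Q_{ki}$, and (iii) applies.
\end{proof}

\begin{remark}\label{rem:design}
Theorem~\ref{thm:main} gives an LMI test for any pattern of unknown rates, with
mode-dependent delays and without requiring $\mu_i<1$. Condition (A) is available
whenever a rate has a known upper bound. For instance, a known diagonal entry
supplies $\bar\lambda_{ij}=-\lambda_{ii}$ for its whole row. For each remaining
pair $j\ne i$, impose
\begin{equation}\label{newLMI}
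\hat Q_{kj}-2X_j+\hat W_{ki}\le0,\qquad
\begin{bmatrix}\hat Q_{ki}&X_i\\X_i&\hat W_{ki}\end{bmatrix}\ge0,\qquad
\hat W_{ki}>0 .
\end{equation}
By Lemma~\ref{lem:squares} and a Schur complement, these imply
$Q_{kj}\le\hat W_{ki}^{-1}\le Q_{ki}$. If $\tau_j\le\tau_i$ is not known to hold,
set $\hat Q_{2j}=0$ and use \eqref{newLMI} only for $k=1,3$.
\end{remark}

\begin{remark}\label{rem:error}
Condition (B) addresses two steps of the argument in~\cite{source}. First, that
argument needs $Q_{ki}\ge\hat W_{ki}^{-1}$, whereas \eqref{L6} is only a
consequence of this inequality when $\hat W_{ki}>0$. Second, its estimate (41)
replaces $\tau_j(t)$ by $h_2$ in
\[
\sum_j\lambda_{ij}\int_{t-\tau_j(t)}^{t-h_1}|z(s)|^2_{Q_{2j}}\,ds .
\]
For $j=i$ this moves in the wrong direction, because $\lambda_{ii}\le0$. The next
section shows that the second step cannot be repaired without a new hypothesis.
\end{remark}

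\section{Numerical example}\label{sec:example}

Take $N=2$, the constant delays $\tau_1=h_1=1$ and $\tau_2=h_2=2$, and
$\mu_1=\mu_2=0$. Let
\begin{gather*}
\delta=10^{-4},\qquad\kappa=4\delta^2,\qquad
\omega_1=0.99\,\delta,\qquad\omega_2=-\delta,\\
\Lambda=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad
D=\begin{bmatrix}1/3&0\\0&0\end{bmatrix},\qquad
J_i=\begin{bmatrix}-\kappa&\omega_i\\-\omega_i&-\kappa\end{bmatrix}.
\end{gather*}
The off-diagonal rates are declared unknown. The diagonal rates may be declared
known or unknown. In \eqref{plant}, take the $3\times3$ matrices
$A_i=\diag(J_i-D,0)$ and $A_{di}=\diag(D,0)$, with $B_i=\col(0,0,1)$ and $T_i=I$.
For $C_i=0$ the sliding mode dynamics are
\begin{equation}\label{ex}
\dot z(t)=J_iz(t)-D\big(z(t)-z(t-\tau_i)\big)\qquad\text{while }r_t=i .
\end{equation}

\begin{theorem}\label{thm:counter}
For these data, \eqref{L1}--\eqref{L6} have a solution with $\hat Q_{ki}>0$ and
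$Y_i=0$, but \eqref{ex} is not stochastically stable. Hence Theorem~1
of~\cite{source} is false.
\end{theorem}

\begin{proof}
\emph{Feasibility.} Choose $Y_i=0$ and
\begin{gather*}
X_i=V_i=\hat R_1=\hat R_2=I,\qquad
\hat Q_{1i}=\hat Q_{2i}=D+\delta^4I,\qquad \hat Q_{3i}=\delta^4I,\\
\hat Q_k=\delta^{-4}I,\qquad \hat W_{ki}=2I-\hat Q_{ki},\\
\hat M_i=\tfrac12\col(-I,I,0,0),\qquad
\hat N_i=\col(0,-I,0,I),\qquad \hat S_i=\col(0,I,-I,0).
\end{gather*}
Then $G_i=0$, condition \eqref{L4} is void, and \eqref{L2}, \eqref{L3},
\eqref{L5} and \eqref{L6} hold by inspection.

In both matrices of \eqref{L1}, the last five diagonal blocks are negative
definite. It remains to check the Schur complements. Let $\xi=\col(x,y,p,q)$,
$w=x-y$ and $f=\hat A_i\xi=J_ix-Dw$. The quadratic form of either Schur
complement at $\xi$ is at most
\begin{equation}\label{schur}
|\xi|^2_{\hat\theta_i}+2\xi^T\hat\phi_i\xi+3|f|^2
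+\tfrac12|w|^2+|y-q|^2+|y-p|^2+4\delta^4|x|^2 .
\end{equation}
Since $3D^2=D$ and $|J_ix|^2\le(\delta^2+16\delta^4)|x|^2$, we have
\begin{align*}
|\xi|^2_{\hat\theta_i}&\le2x^Tf+|x|_D^2-|y|_D^2+2\delta^4|x|^2
=-|w|_D^2-(8\delta^2-2\delta^4)|x|^2,\\
2\xi^T\hat\phi_i\xi&=-|w|^2-2|y-q|^2-2|y-p|^2,\\
3|f|^2&\le|w|_D^2+2|w|\,|J_ix|+3|J_ix|^2
\le|w|_D^2+\tfrac14|w|^2+7(\delta^2+16\delta^4)|x|^2 .
\end{align*}
So \eqref{schur} is at most
\[
-(\delta^2-118\delta^4)|x|^2-\tfrac14|x-y|^2-|y-q|^2-|y-p|^2,
\]
which is negative for $\xi\ne0$. This proves \eqref{L1}.

\smallskip\noindent\emph{Instability.}
Let $m_i(t)=\E[z(t)\one_{\{r_t=i\}}]$ and $m=\col(m_1,m_2)$. Apply
Lemma~\ref{lem:dynkin} with $v_i$ a coordinate of $z$ and the other $v_j$ zero.
This gives, almost everywhere,
\[
\dot m_i(t)=(J_i-D)m_i(t)+\sum_j\lambda_{ji}m_j(t)
+D\,\E\big[z(t-\tau_i)\one_{\{r_t=i\}}\big].
\]
For $t<\tau_i$ the last expectation is $\varphi(t-\tau_i)\Pr(r_t=i)$. For
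$t\ge\tau_i$ the Markov property shows that it is
$\sum_jp_{ji}(\tau_i)m_j(t-\tau_i)$. Here the transition probabilities are
$p_{ii}(s)=\frac12(1+e^{-2s})$ and $p_{ji}(s)=\frac12(1-e^{-2s})$ for $j\ne i$.

Suppose that \eqref{ex} is stochastically stable. Then $m$ and $\dot m$ are
square integrable. For every $\sigma>0$ the Laplace transform $\hat m(\sigma)$
therefore exists and satisfies
\begin{equation}\label{laplace}
H(\sigma)\hat m(\sigma)=m(0)+\rho,\qquad |\rho|\le\int_{-2}^0|\varphi(s)|\,ds .
\end{equation}
Here $\rho_i=D\int_0^{\tau_i}e^{-\sigma t}\varphi(t-\tau_i)\Pr(r_t=i)\,dt$, and
the $4\times4$ matrix $H(\sigma)$ has the blocks
\[
H_{ij}(\sigma)=\one_{\{i=j\}}(\sigma I+D-J_i)-\lambda_{ji}I
-e^{-\sigma\tau_i}p_{ji}(\tau_i)D .
\]
Put $a_i=1+(1-e^{-2\tau_i})/6$, so that $a_1=1.1441\ldots$ and
$a_2=1.1636\ldots$. Then
\begin{align*}
\det H(0)&=\det\begin{bmatrix}
a_1+\kappa&-\omega_1&-a_1&0\\
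\omega_1&1+\kappa&0&-1\\
-a_2&0&a_2+\kappa&-\omega_2\\
0&-1&\omega_2&1+\kappa
\end{bmatrix}\\
&=(\omega_1+\omega_2)(a_2\omega_1+a_1\omega_2)+\omega_1^2\omega_2^2
+\kappa^2(2+\kappa)(a_1+a_2+\kappa)\\
&\qquad+\kappa\big[\omega_1^2(1+a_2+\kappa)+\omega_2^2(1+a_1+\kappa)\big].
\end{align*}
The first term equals $-0.01(0.99a_2-a_1)\delta^2$, which is less than
$-7\cdot10^{-5}\delta^2$. The other terms sum to less than
$100\delta^4=10^{-6}\delta^2$. Hence $\det H(0)<0$. Since
$\det H(\sigma)\sim\sigma^4$ as $\sigma\to\infty$, there are $\sigma>0$ and a
real vector $\psi=\col(\psi_1,\psi_2)\ne0$ with $\psi^TH(\sigma)=0$.

Start the chain in a mode $i$ with $\psi_i\ne0$. Choose a smooth $\varphi$ with
$\varphi(0)=\psi_i$ and $\int_{-2}^0|\varphi(s)|\,ds<|\psi_i|^2/|\psi|$.
Multiplying \eqref{laplace} by $\psi^T$ gives $0=|\psi_i|^2+\psi^T\rho>0$, a
contradiction.
\end{proof}

\begin{remark}
In this example the matrices $P_i$ and $Q_{ki}$ do not depend on $i$. With
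$\cB_i=\emptyset$, the only hypothesis of Theorem~\ref{thm:main} that fails is
the delay clause of (B), for the jump from mode~1 to mode~2. That clause
therefore cannot be dropped, and neither can the common delay in
Corollary~\ref{cor}(ii). We do not claim that the other hypotheses are necessary.
\end{remark}

\section{Conclusion}\label{sec:conc}

The stability criterion of~\cite{source} can fail when a jump of unknown rate
lengthens the delay. It becomes valid when \eqref{L2} is imposed in every row and
its last nine families of LMIs are replaced by conditions (A) and (B). It is
valid as printed when all off-diagonal rates are known. In both cases stability
follows by evaluating the two principal LMIs at the mean velocities of the state
and integrating in time.

\end{document}
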